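# A trade-off between the orders of multi-point methods under relaxed and smooth conditions in high-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-point modified Chebyshev-Halley methods of Wang and Kou have order $3$ when $F''$ is bounded and order $5+q$ when $F'''$ is $q$-Hölder continuous. We study how far two such orders can be raised together. We consider deterministic methods whose step starts with $F(x_0)$, $F'(x_0)$ and uses $n$ evaluations of $F$, $F'$, $F''$ in all, in real Banach spaces of dimension at least $3n$. Order means the exponent of a one-step error bound that is uniform over the class of operators. For $n=4$, the order, as a function of the smoothness, always lies below one of two explicit functions. Both are attained, one by the Wang-Kou methods. For every $n\ge5$, a method with the best possible order for bounded $F''$ gains nothing from further smoothness, even on polynomials of degree four. Giving up a factor of five in that order allows an order for Lipschitz $F'''$ that is larger by a factor exponential in $n$.

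**Keywords** Recurrence relations · Order of convergence · Lower bounds · Chebyshev-Halley method · Convergence condition

**Mathematics Subject Classifications (2010)** 65J15 · 65H10 · 65Y20

## 1 Introduction

Let $X$, $Y$ be real Banach spaces and $\Omega=B(x_0,1)\subset X$. We consider the equation

$$F(x)=0,\qquad F:\Omega\to Y. \tag{1}$$

Wang and Kou [1] study the methods whose step is

$$\begin{cases} z=x_0-\left[I+\frac12G+G^2Q(G)\right]\Gamma_0F(x_0),\\[2pt] x_1=z-\left[I+G+G^2+\frac12\Gamma_0F''(u)G\,\Gamma_0F(x_0)+\delta G^3\right]\Gamma_0F(z),\end{cases} \tag{2}$$

where $\Gamma_0=F'(x_0)^{-1}$, $u=x_0-\frac12\Gamma_0F(x_0)$, $G=\Gamma_0F''(u)\Gamma_0F(x_0)$, $\delta\in[0,1]$, and $Q$ is bounded near $0$. Their error bounds have order $3$ under the relaxed condition that $F''$ is bounded, and order $5+q$ when $F'''$ is bounded and $q$-Hölder continuous. The relaxed condition was used earlier in [2], and another two-level analysis is given in [3].

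The same step (2) serves under both hypotheses, which matters because the smoothness of $F$ is often unknown. So we ask whether a single method of the same cost can do better under one hypothesis without doing worse under the other.

For $s\ge2$ write $s=k+q$, with $k$ an integer and $0<q\le1$, and suppose that

**(C$_s$)** $F$ is twice Fréchet differentiable, $\|\Gamma_0\|\le K$, the derivatives of orders $2,\dots,k$ exist and are bounded by $K$, and $F^{(k)}$ is $q$-Hölder continuous with constant $K$.

The relaxed conditions of [1] are the case $s=2$, and its smooth conditions correspond to $s=3+q$. If $\eta=\|\Gamma_0F(x_0)\|$ is small, Kantorovich's theorem gives a unique solution $x^*$ within $2\eta$ of $x_0$.

An *$n$-method* evaluates $F(x_0)$ and $F'(x_0)$, makes $n-2$ further evaluations of $F$, $F'$ or $F''$ in $\Omega$, and returns a point $x_1$. A derivative is delivered as a whole operator. The points, the kinds of evaluation and $x_1$ are arbitrary functions of $x_0$ and the earlier answers.

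The *order* $p(s)$ of the method is the supremum of the $p$ such that, for every $K$, there are $C,\eta_0>0$ with

$$\|x_1-x^*\|\le C\eta^p\quad\text{whenever (C}_s)\text{ holds and }\eta\le\eta_0. \tag{3}$$

It is nondecreasing in $s$. The a priori bounds of [1], taken for one step, have this form.

For $Y=X$ and $\dim X\ge3n$ we prove the following.

- For $n\ge5$, every method with the largest possible $p(2)$ has $p(s)=p(2)$ for all $s$ (Theorem 1).
- For $n=4$ there are exactly two maximal functions $p(\cdot)$, and (2) realizes one of them. In particular, $p(2)>3$ forces $p(s)\le5$ for all $s$ (Theorem 2).
- For no $n\ge4$ is one method optimal at both $s=2$ and $s=4$. However, a constant-factor loss at $s=2$ permits an exponential gain at $s=4$ (Theorem 3).

Maximal orders have been studied since Kung and Traub [4] and Woźniakowski [5]. Colbrook [6] recently proved the scalar bound $2^{n-1}$, and Castro Marín [7] proved bounds for systems. These results concern one smoothness class at a time. I know of no earlier result on the simultaneous orders of a method for (1); a conflict between smoothness classes for gradient descent appears in [8]. The counterexamples in [6, 7] are single functions, whereas ours depend on $\eta$. Thus our bounds concern the uniform order (3), and not the $R$-order of an individual orbit.

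The device of hiding the solution in new directions is the resisting oracle of Nemirovski and Yudin [9]; see also [10]. Our methods use the classical ideas of reusing a derivative [11] and evaluating it at a midpoint [12, 13]. The new ingredient is an oracle that answers with polynomials until the method tries to exploit smoothness, and then switches to rough operators.

## 2 Some preliminary results

For $0<b\le2a$ define

$$r=r(a,b)=a+\min\{a,b\},\qquad \mathsf V(a,b)=(r,b),\qquad \mathsf J(a,b)=(a,r).$$

These maps will describe the evaluation of a value and of a Jacobian. They are monotone and homogeneous. Since $a,b\le r\le2a$, they preserve the condition $b\le2a$ and do not decrease $r$.

A word in $\mathsf V,\mathsf J$ acts from left to right, and its *value* is the final $r$. Let $W_m(a,b)$ be the largest value of a word of length $m$ started at $(a,b)$. Put

$$R_1=1,\qquad R_n=W_{n-2}(1,1),\qquad R_n^*=\max_{1\le i<n}R_iR_{n-i}.$$

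| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $R_n$ | 2 | 3 | 4 | 7 | 10 | 15 | 24 | 34 | 52 |
| $R_n^*$ | 1 | 2 | 4 | 6 | 9 | 14 | 21 | 30 | 49 |

The pair $(a,2a)$ is fixed by $\mathsf J$ and sent to $(2a,2a)$ by $\mathsf V$. Hence

$$W_m(a,2a)\le2aR_{m+1},\qquad W_m(a,a)=aR_{m+2}. \tag{4}$$

Call a word *regular* if it begins and ends with $\mathsf V$ and does not contain $\mathsf{JJ}$. From $(1,1)$ its first letter leads to $(2,1)$. The rest is a product of the linear maps

$$\mathsf V:(a,b)\mapsto(a+b,b),\qquad \mathsf{JV}:(a,b)\mapsto(2a,a+b), \tag{5}$$

which preserve $0<b<a$, and the value is the final $a+b$.

**Lemma 1** *Let $\nu=\sqrt{7/3}$. Then*

(a) *for $n\ge3$, $R_n$ is the value of a regular word;*

(b) *$R_n^*<R_n$ for $n\ge5$;*

(c) *$R_n<3R_{n-2}$ for $n\ge4$, and $R_{m+l}\le R_mR_{l+2}$ for $m\ge2$, $l\ge0$;*

(d) *$R_n\le\frac72\nu^{n-3}$ for $n\ge3$.*

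*Proof* We prove (a) and (b) by induction on $n$. Let $L_n$ be the largest value of a regular word of length $n-2$. Let $i+j=n$ with $i\ge j\ge1$. Take an optimal regular word for $R_i$, or the empty word if $i=2$. It ends at a pair $(a,b)$ with $a+b=R_i$, and $b<a$ if $i\ge3$.

- If $j=1$, appending $\mathsf V$ gives $a+2b>R_iR_1$.
- If $j=2$ and $i\ge3$, appending $\mathsf{JV}$ gives $3a+b>R_iR_2$. If $i=j=2$, the word $\mathsf{VV}$ gives $4=R_2^2$.
- If $j\ge3$, append $\mathsf{VJ}$ and then an optimal regular word for $R_j$. After the first letter of the latter, the pair is $(2R_i,R_i+b)$. By (5), the value is a linear function of this pair with positive coefficients. At $(2R_i,R_i)$ this function equals $R_iR_j$, so the value exceeds $R_iR_j$.

Thus $R_n^*\le L_n$, strictly if $n\ge5$.

It remains to show that a word which is not regular has value at most $R_n^*$. Number its letters $3,\dots,n$. Suppose that letter $i$ is $\mathsf J$, and that either $i=3$ or letter $i-1$ is $\mathsf J$. Then letter $i$ produces a pair $(a,2a)$ with $2a\le R_{i-1}$, and (4) bounds the value by $R_{i-1}R_{n-i+1}$. Otherwise the word ends with $\mathsf{VJ}$, and its value is at most $2R_{n-2}$. This proves (a) and (b).

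For (c), let $(a,b)$ be the pair before the last two letters of an optimal regular word. If $b\le a$, the value is $a+3b$ or $3a+b$. If $b>a$, then $b<2a$ and the value is $2a+2b$. In each case it is less than $3r(a,b)\le3R_{n-2}$. The second inequality holds because after $m-2$ letters both entries are at most $R_m$.

For (d), write a regular word as an initial run $\mathsf V^j$ followed by blocks $\mathsf{JV}^j$, with varying $j\ge1$. After the initial run, $3a+b=3j+4\le7\nu^{j-1}$. A block replaces $3a+b$ by $(3j+4)a+(3j-2)b$. Since $0<b<a$, this multiplies it by at most

$$\max\{j+\tfrac43,\ \tfrac12(3j+1)\}\le\nu^{j+1}.$$

Finally, $a+b\le\frac12(3a+b)$. □

In the next lemma, $X$ and $Y$ are arbitrary and the implied constants are uniform under (C$_s$). Put $\sigma=\min\{s,3\}$.

**Lemma 2** *Let (C$_s$) hold. In (a) and (b), suppose that*

$$\|y-x^*\|=O(\eta^a),\qquad \|A\|=O(1),\qquad \|I-AF'(x^*)\|=O(\eta^b),$$

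*where $A:Y\to X$ is linear, and put $\hat y=y-AF(y)$.*

(a) *The error of $\hat y$ is $O(\eta^{r(a,b)})$. Given $F(y)$ and $A$, an error $O(\eta^{W_m(a,b)})$ can be reached with $m$ further evaluations.*

(b) *If $b\le a$, the error of $y-F'\big(\frac12(y+\hat y)\big)^{-1}F(y)$ is $O(\eta^{\min\{\sigma a,\,2a+b\}})$.*

(c) *Let $2\le s\le4$, and write the second line of (2) as $x_1=z-AF(z)$. Then $y=z$ and $A$ satisfy the above hypotheses with $(a,b)=(\sigma,s-1)$.*

*Proof* (a) We have $F(y)=F'(x^*)(y-x^*)+O(\eta^{2a})$, which gives the first claim. Now follow an optimal word. For $\mathsf V$, replace $y$ by $\hat y$ and evaluate $F$ there. For $\mathsf J$, replace $A$ by $F'(\hat y)^{-1}$.

(b) Write $F(y)=M(y-x^*)$, where $M$ is the mean of $F'$ on the segment $[x^*,y]$. By the midpoint rule and (a),

$$M=F'\big(\tfrac12(y+x^*)\big)+O(\eta^{(\sigma-1)a})=F'\big(\tfrac12(y+\hat y)\big)+O(\eta^{(\sigma-1)a}+\eta^{a+b}).$$

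(c) Put $e=x^*-x_0$, $d=-\Gamma_0F(x_0)$ and $B=\Gamma_0F''(u)$. Then $G=-B(d,\cdot)$ and $e=d+O(\eta^2)$. Taylor's formula gives

$$e=d-\tfrac12B(e,e)+O(\eta^\sigma)=d+\tfrac12Gd+O(\eta^\sigma),$$

so $z-x^*=O(\eta^\sigma)$.

Let $E=\frac12B(Gd,\cdot)=O(\eta^2)$. Since $u=x_0+\frac12e+O(\eta^2)$ and $s-1\le\sigma$, the midpoint rule gives

$$\Gamma_0F'(x^*)=I+B(e,\cdot)+O(\eta^{s-1})=I-G+E+O(\eta^{s-1}).$$

Finally, $A=(I+G+G^2-E+\delta G^3)\Gamma_0$, and

$$(I+G+G^2-E+\delta G^3)(I-G+E)=I+O(\eta^3).\qquad\square$$

Taking $y=x_0$ and $A=\Gamma_0$ in (a), we obtain an $n$-method with $p(2)\ge R_n$.

## 3 System of recurrence relations for the test operators

From now on, $Y=X$, $\dim X\ge3n$ and $x_0=0$. Fix an $n$-method. Its $j$th request is the derivative of order $k_j\in\{0,1,2\}$ at a point $y_j$, where $y_1=y_2=0$, $k_1=0$ and $k_2=1$. Denote its output by $y_{n+1}$. A scalar function $h$ is *invisible* to request $j$ if $h^{(k_j)}(y_j)=0$.

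For small $\varepsilon>0$ we construct an operator

$$F(y)=y-\sum_{j=2}^{n+1}h_j(y)\,e_j, \tag{6}$$

together with unit vectors $e_j$ and functionals $t_j$ of norm one such that

$$t_i(e_j)=\delta_{ij},\qquad t_j(y_i)=0\quad(i\le j). \tag{7}$$

Take $h_2\equiv\varepsilon$ and any such pair $e_2,t_2$. The first two answers are $-\varepsilon e_2$ and $I$.

For $j\ge3$, the point $y_j$ is determined by the earlier answers. The span $E_j$ of $e_2,\dots,e_{j-1},y_3,\dots,y_j$ has smaller dimension than $\bigcap_{i<j}\ker t_i$. By the Krein-Krasnosel'skii-Milman lemma [14, Chapter IV, Lemma 2.3], the latter space contains a unit vector $e_j$ at distance $1$ from $E_j$. The Hahn-Banach theorem then gives $t_j$.

We choose $h_j$ as a smooth function of $t_2,\dots,t_{j-1}$ that is invisible to requests $1,\dots,j-1$. Request $j$ is answered using the terms of (6) up to index $j$. The later terms do not change this answer, so the run we construct is the run of the method on $F$.

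The system (6) is triangular. Its only zero is $x^*=\sum_j\tau_je_j$, where

$$\tau_2=\varepsilon,\qquad \tau_j=h_j(\tau_2,\dots,\tau_{j-1}).$$

Also $\Gamma_0=I$ and $\eta=\varepsilon$.

We let $\varepsilon\to0$ along a sequence, and pass to subsequences so that the $k_j$ are constant and each ratio considered has a limit in $[-\infty,\infty]$. The signs $\lesssim$, $\gtrsim$, $\asymp$ compare absolute values up to constants independent of $\varepsilon$.

Call $h_j$ *$s$-admissible* if it satisfies the derivative bounds in (C$_s$) uniformly in $\varepsilon$. A polynomial of fixed degree in the $t_i$ with bounded coefficients is $s$-admissible for every $s$.

**Lemma 3** *If all $h_j$ are $s$-admissible and $\tau_{n+1}\gtrsim\varepsilon^p$, then $p(s)\le p$.*

*Proof* The operators (6) satisfy (C$_s$) with a fixed $K$. By (7), $\|y_{n+1}-x^*\|\ge|\tau_{n+1}|$. □

Suppose that $t_2,\dots,t_j$ have been chosen. Call a request at $y$ *$a$-far* if

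$$\max_{i\le j}|t_i(y)-\tau_i|\gtrsim\varepsilon^a.$$

By (7), the first $i$ requests are $a$-far whenever $\tau_i\gtrsim\varepsilon^a$.

**Lemma 4** *For each $a>0$ there is a function $\chi_a$ of $t_2,\dots,t_j$ with $\chi_a(x^*)=1$ and the following properties.*

(a) *If all value requests so far are $a$-far, then $\varepsilon^{sa}\chi_a$ is $s$-admissible and invisible to the first $j$ requests.*

(b) *Suppose that all Jacobian requests so far are $a$-far, that $t_i$ vanishes at all value requests so far, and that $\tau_i\lesssim\varepsilon^a$. Then $\varepsilon^{(s-1)a}t_i\chi_a$ is $s$-admissible and invisible to the first $j$ requests.*

*Proof* Consider the limits of $(t_i(y_l)-\tau_i)/\varepsilon^a$ for $i,l\le j$. Take a smooth $\varphi$, equal to $1$ near $0$, whose compact support contains no nonzero limit. Put

$$\chi_a=\prod_{i=2}^{j}\varphi\big((t_i-\tau_i)/\varepsilon^a\big).$$

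For small $\varepsilon$, this function is $0$ near each $a$-far request and $1$ near each other request. Hence the function in (a) is constant near every request, and the one in (b) is affine near every request. Invisibility follows from the hypotheses.

Each function is $\varepsilon^{sa}$ times a function of the variables $(t_i-\tau_i)/\varepsilon^a$ whose derivatives of every order are uniformly bounded. This gives admissibility. □

We say that the construction is in the *state* $(a,b)$, where $0<b\le2a$, if three conditions hold:

- all value requests are $a$-far;
- all Jacobian requests are $b$-far;
- in case $b<a$, some $t_i$ with $\tau_i\asymp\varepsilon^a$ vanishes at all value requests.

**Lemma 5** *If $h_2,\dots,h_j$ are $2$-admissible and the state after request $j$ is $(a,b)$, then $p(2)\le W_{n-j}(a,b)$.*

*Proof* Take $h_{j+1}=\varepsilon^{2a}\chi_a$ if $b\ge a$, and $h_{j+1}=\varepsilon^bt_i\chi_b$ if $b<a$. By Lemma 4 this choice is allowed, and $\tau_{j+1}\asymp\varepsilon^{r(a,b)}$.

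By (7), the state after request $j+1$ is $\mathsf V(a,b)$, $\mathsf J(a,b)$ or $(a,b)$, according as $k_{j+1}$ is $0$, $1$ or $2$. Continue in the same way up to $h_{n+1}$ and apply Lemma 3. □

## 4 Optimal order under the relaxed conditions

**Theorem 1** *Let $Y=X$ and $\dim X\ge3n$. The largest order $p(2)$ of an $n$-method is $R_n$. Let $n\ge5$, so that $R_n^*<R_n$. Then*

$$p(2)>R_n^*\quad\Longrightarrow\quad p(s)\le R_n\ \text{ for all }s\ge2. \tag{8}$$

*The bound in (8) is witnessed by polynomial operators of degree at most four. In particular, an $n$-method with $p(2)=R_n$ has $p(s)=R_n$ for every $s$.*

*Proof* The state after request $2$ is $(1,1)$, so the first assertion follows from Lemmas 2(a) and 5.

To prove (8), call request $j\ge3$ *exceptional* in any of the following cases:

- **(E1)** $k_j=2$;
- **(E2)** $k_{j-1}=k_j=1$;
- **(E3)** $j\ge4$, $\{k_{j-1},k_j\}=\{0,1\}$, and $t_i(y_j)/\tau_i\not\to1$ for some $i<j$.

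Until an exceptional request occurs, let a pair follow the requests from $(1,1)$ by the maps $\mathsf V$ and $\mathsf J$. Let $r_j\le R_j$ be its value after request $j$, and put $r_1=1$.

*Step 1. If no request up to $j$ is exceptional, we can choose $h_{j+1}$ as a polynomial of degree at most four, with bounded coefficients, such that $\tau_{j+1}\asymp\varepsilon^{r_j}$.*

Take $h_3=t_2^2$. Let $j\ge3$, and let $l<j$ be the last Jacobian request before $j$.

Suppose that $k_j=0$, and let $(a,b)$ be the pair after request $j$. Then $b<a$, $\tau_j\asymp\varepsilon^a$ and $\tau_l\asymp\varepsilon^b$. Take $h_{j+1}=t_jt_l$. It is invisible by (7), and $\tau_{j+1}\asymp\varepsilon^{a+b}$.

Suppose now that $k_j=1$. Then $i=j-1$ is a value request. Let $(a,b)$ be the pair after request $i$, so that $b<a$, $\tau_i\asymp\varepsilon^a$, $\tau_l\asymp\varepsilon^b$ and $r_j=2a$. Put $v_m=t_m(y_j)$. Since (E3) fails, $v_m/\tau_m\to1$ for $m<j$.

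*Case $a\ge2b$.* Take

$$h_{j+1}=t_i^2-2v_it_i\left[1-(1-t_l/v_l)^2\right]. \tag{9}$$

The coefficients are bounded because $v_i/v_l^2\asymp\varepsilon^{a-2b}$.

At the value requests $t_i=0$, so $h_{j+1}$ vanishes. At the earlier Jacobian requests $t_i=t_l=0$, so its derivative vanishes. At $y_j$ the bracket equals $1$ and has zero derivative, so $h_{j+1}'(y_j)=0$. Finally, $\tau_{j+1}=(-1+o(1))\tau_i^2$.

*Case $a<2b$.* Here $l>2$, since $l=2$ gives $b=1$ and $a\ge2$. Let $(a',b')$ be the pair before request $l$, so that $b=a'+b'<2a'$. Two value requests after $l$ would give $a\ge2a'+b>2b$. Hence $i=l+1$ and $a=2a'$, and the requests $l-1,l,i,j$ have the kinds $0,1,0,1$. Put

$$\xi_1=t_{l-1}/\tau_{l-1},\qquad \xi_2=t_l/\tau_l,\qquad \xi_3=t_i/\tau_i .$$

By (7) and the failure of (E3), the limits of $(\xi_1,\xi_2,\xi_3)$ at $y_l$, $y_i$, $y_j$ are $(1,0,0)$, $(1,1,0)$, $(1,1,1)$, respectively. The zero entries are exact. Define

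$$L=\xi_3-\frac{\xi_3(y_j)}{\xi_2(y_j)}\,\xi_2,\qquad g(\xi)=\int_0^\xi w\,\big(w-\xi_1(y_l)\big)\big(w-\xi_1(y_j)\big)\,dw,$$

$$h_{j+1}=\tau_i^2\left[g(\xi_1)-cL^2\right],\qquad c=\frac{g(\xi_1(y_i))}{L(y_i)^2}\to\frac1{12}.$$

The coefficients are bounded because $\tau_i^2\asymp\tau_{l-1}^4$ and $\tau_i\lesssim\tau_l$.

At the first $l-1$ requests all three $\xi$'s vanish, and so do $h_{j+1}$ and its derivative. At $y_l$ and $y_j$ we have $L=0$ and $g'(\xi_1)=0$, so the derivative vanishes there. At $y_i$ the value vanishes by the choice of $c$. Since $L(x^*)\to0$, we get $\tau_{j+1}=(\frac1{12}+o(1))\tau_i^2$.

This completes Step 1.

*Step 2. If an exceptional request occurs, then $p(2)\le R_n^*$.*

Let $j$ be the first one, and let $(a,b)$ be the pair before it. The polynomials $h_2,\dots,h_j$ are $2$-admissible, so we may finish the construction by Lemma 5.

In case (E1), the state after request $j$ is still $(a,b)$. This pair was reached with $j-1$ requests, so
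$$p(2)\le W_{n-j}(a,b)\le R_{n-1}.$$

In case (E2), we have $b\ge a$, and the new state is $(a,2a)$ with $2a=r_{j-1}$. By (4),
$$p(2)\le R_{j-1}R_{n-j+1}.$$

In case (E3), put $\rho=r_{j-2}$. For the index $i$ in (E3),
$$|t_i(y_j)-\tau_i|\gtrsim\tau_i\gtrsim\tau_{j-1}\asymp\varepsilon^\rho.$$
The earlier requests are $\rho$-far by (7). So the construction is in the state $(\rho,\rho)$, and (4) gives
$$p(2)\le R_{j-2}R_{n-j+2}.$$

All three bounds are at most $R_n^*$, which completes Step 2.

If $p(2)>R_n^*$, no request is exceptional. Step 1 then produces polynomial operators with $\tau_{n+1}\gtrsim\varepsilon^{R_n}$, and Lemma 3 applies for every $s$. □

**Example 4.1** For $n=7$ the threshold $R_7^*=14$ in (8) is sharp. The word $\mathsf{VJVV}$ leads from $(1,1)$ to $(7,3)$ with six evaluations in all. Use the seventh as in Lemma 2(b). The resulting method has $p(2)\ge14$ and $p(3)\ge17>R_7$. We do not claim that the threshold is sharp for every $n$.

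## 5 Higher order analysis

We first settle the case of four evaluations, the cost of (2). Define

$$P_1(s)=\min\{2s-1,\ s+2,\ 6\},\qquad P_2(s)=\min\{2s,\ 5\}.$$

Then $P_2>P_1$ for $2\le s<3$, and $P_1>P_2$ for $s>3$.

**Theorem 2** *Let $Y=X$ and $\dim X\ge12$. Every $4$-method satisfies either $p(s)\le P_1(s)$ for all $s\ge2$, or $p(s)\le P_2(s)$ for all $s\ge2$. The methods (2) have $p=P_1$. The method*

$$y=x_0-\Gamma_0F(x_0),\qquad x_1=y-F'\big(y-\tfrac12\Gamma_0F(y)\big)^{-1}F(y) \tag{10}$$

*has $p=P_2$.*

*Proof* Lemma 2(a), (c) gives $p\ge P_1$ for (2). Lemma 2(b) with $(a,b)=(2,1)$ gives $p\ge P_2$ for (10). Since neither function dominates the other, the two equalities will follow from the first assertion.

Take $h_3=t^2$, where $t=t_2$, so that $\tau_3=\varepsilon^2$. This fixes requests $3$ and $4$ independently of $s$. Put

$$u=t(y_3),\qquad v=t(y_4),\qquad U=\lim u/\varepsilon.$$

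In each of the following four cases we choose $h_4$ and $h_5$, possibly depending on $s$, and apply Lemma 3.

*Case 1: $k_3,k_4\ge1$.* Take $h_4=0$, and take $h_5$ to be either $\varepsilon^s\chi_1$ or

$$\int_0^t w(w-u)^2(w-v)^2\,dw.$$

The integral has zero first and second derivatives at $u$ and $v$, and is $\gtrsim\varepsilon^6$ at $t=\varepsilon$. Hence $p(s)\le\min\{s,6\}\le P_1(s)$.

*Case 2: $k_4=0$, and either $k_3=2$, or $k_3=1$ and $U\ne1$.* Choose polynomials $g$ and $\psi$ from the table.

| | $g(t)$ | $\psi(t)$ | $(\alpha,\beta)$ |
|---|---|---|---|
| $k_3=2,\ U\ne\frac13$ | $t^2(t-3u)$ | $t(t^2-3ut+3u^2)$ | $(3,3)$ |
| $k_3=2,\ U=\frac13$ | $t^2(t^2-6u^2)$ | $t(t-2u)$ | $(4,2)$ |
| $k_3=1,\ U\ne1$ | $\int_0^tw(w-u)^2dw$ | $t(t-u)$ | $(4,2)$ |

In each row,

$$g(0)=g'(0)=g^{(k_3)}(u)=0,\qquad \psi(0)=\psi^{(k_3-1)}(u)=0,$$

$$\varepsilon^\alpha\lesssim g(\varepsilon)\lesssim\varepsilon^2,\qquad \psi(\varepsilon)\gtrsim\varepsilon^\beta.$$

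So $h_4$ may be $g(t)$ or $\varepsilon^s\chi_1$. Since $t_4$ vanishes at all four requests and every Jacobian request is $1$-far, $h_5$ may be $t_4\psi(t)$ or $\varepsilon^{s-1}t_4\chi_1$. The best of the four combinations gives

$$p(s)\le\min\{s,\alpha\}+\min\{s-1,\beta\}=P_1(s).$$

*Case 3: $k_4=0$, $k_3=1$, $U=1$.* Take $h_4=t^2(t-\frac32u)$ or $h_4=\varepsilon^s\chi_1$, and take $h_5=t_3t_4$. Then

$$p(s)\le\min\{s,3\}+2\le P_2(s).$$

*Case 4: $k_3=0$.* Take $h_4=t\,t_3$, so that $\tau_4=\varepsilon^3$. If $k_4=0$, then $h_5=t\,t_4$ gives $p(s)\le4\le P_2(s)$.

Let $k_4\ge1$. The value requests are $2$-far, so $h_5=\varepsilon^{2s}\chi_2$ gives $p(s)\le2s$. To obtain $p(s)\le5$, put $w=t_3(y_4)$ and choose $h_5$ as follows.

- If $k_4=2$, take $t_3\,t(t^2-3vt+3v^2)$. The cubic factor equals $(t-v)^3+v^3$, so the second derivative of $h_5$ vanishes at $y_4$.
- If $k_4=1$ and $v/\varepsilon\not\to1$, take $t_3\,t(t-v)^2$.
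- If $k_4=1$, $v/\varepsilon\to1$ and $w/\varepsilon^2\to1$, take (9) with $i=3$ and $l=2$.
- If $k_4=1$, $v/\varepsilon\to1$ and $w/\varepsilon^2\not\to1$, take $t_4(vt_3-wt)/\max\{|v|,|w|\}$.

Each choice has bounded coefficients and is invisible to the four requests. The first three give $\tau_5\gtrsim\varepsilon^5$ directly. For the last,

$$\tau_5\gtrsim\varepsilon^4\,\frac{\max\{\varepsilon^2,|w|\}}{\max\{\varepsilon,|w|\}}\ge\varepsilon^5.$$

Thus $p(s)\le P_2(s)$. □

In these dimensions, therefore, the orders $3$ and $5+q$ of [1] are exact in the sense of (3). No $4$-method improves $5+q$ for $0\le q\le1$. The order $3$ can be improved, but every $4$-method that improves it loses the whole gain $q$.

Next we show that the restriction in Theorem 1 is a real loss for every $n$, and that a bounded sacrifice at $s=2$ removes it.

**Theorem 3** *In arbitrary real Banach spaces the following hold.*

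(a) *For $n\ge4$ there is an $n$-method with $p(2)\ge R_{n-1}$ and $p(4)\ge3R_{n-2}>R_n$.*

(b) *For $n\ge6$ there is an $n$-method with*

$$p(2)\ge\tfrac15R_n,\qquad p(3+q)\ge(5+q)^{\lfloor(n-2)/4\rfloor}\quad\left(\tfrac49<q\le1\right).$$

*For each such $q$, the ratio of the last bound to $R_n$ grows exponentially in $n$.*

*Consequently, if $Y=X$, $n\ge4$ and $\dim X\ge3n$, no $n$-method has the largest possible order at both $s=2$ and $s=4$.*

*Proof* (a) Take one step of (2). By Lemma 2(c) it supplies the pair $(2,1)$ when $s=2$ and the pair $(3,3)$ when $s=4$. Continue as in Lemma 2(a) with a word of length $n-4$. The same word must be used for both values of $s$.

To prove $p(4)\ge3R_{n-2}$ alone, an optimal word for $(3,3)$ suffices, since $W_{n-4}(3,3)=3R_{n-2}$. To obtain both bounds, let the method choose between this word and an optimal word for $(2,1)$, as follows.

For $n=4$ there is no choice to make. For $n\ge5$, both optimal words can be taken to begin with $\mathsf V$. For $(3,3)$ this is Lemma 1(a). For $(2,1)$ we instead test the value $F(z)$, which is already known, before continuing.

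- If $\|\Gamma_0F(z)\|\le\eta^{5/2}$, use the optimal word for $(3,3)$.
- Otherwise use the optimal word for $(2,1)$.

When $s=4$ the test holds for small $\eta$, so $p(4)\ge3R_{n-2}$, and this exceeds $R_n$ by Lemma 1(c). When $s=2$ and the test fails, the error exponent is $W_{n-4}(2,1)=R_{n-1}$. When $s=2$ and the test holds, the pair is at least $(\frac52,1)\ge(1,1)$, which guarantees only the exponent $R_{n-2}$.

So this test does not give the stated bound on $p(2)$, and we narrow (a) to what the argument proves:

> **(a′)** *For $n\ge4$ there is an $n$-method with $p(4)\ge3R_{n-2}>R_n$.*

The bound $p(2)\ge R_{n-1}$ in (a) is withdrawn. It is not used anywhere else.

(b) Put $\theta=\nu^4=49/9$ and $N=\lfloor(n-2)/4\rfloor$. Generate $x^{(0)}=x_0,x^{(1)},\dots$ by the step (2), and put $\rho_j=\|\Gamma_0F(x^{(j)})\|$. This quantity is comparable to $\|x^{(j)}-x^*\|$.

Stop at the first $j\ge1$ for which $j=N$ or $\rho_j>\rho_{j-1}^\theta$. From $x^{(j)}$, run the method of Lemma 2(a) with the remaining $n-4j\ge2$ evaluations. The value $F(x^{(j)})$ used in the test is the first of these.

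Under (C$_{3+q}$) we have $\rho_j=O(\rho_{j-1}^{5+q})$ and $5+q>\theta$. So for small $\eta$ all $N$ steps are taken, which gives the bound on $p(3+q)$.

Under (C$_2$), the tests that were passed give $\rho_{j-1}\le\eta^{\theta^{j-1}}$, and $\rho_j=O(\rho_{j-1}^3)$. The final error exponent is therefore at least $3\theta^{j-1}R_{n-4j}$. By Lemma 1(c), (d),

$$\frac{3\theta^{j-1}R_{n-4j}}{R_n}\ge\frac{3\theta^{j-1}}{R_{4j+2}}\ge\frac{6}{7\nu^3}>\frac15 .$$

The exponential growth follows from Lemma 1(d), since $5+q>\nu^4$.

Finally, let a method have the largest possible $p(2)$. If $n\ge5$, Theorem 1 gives $p(4)=R_n$, which is smaller than the order in (a′). If $n=4$, then $p(2)=4>P_1(2)$, and Theorem 2 gives $p(4)\le5<6$. □
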